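# A Short Derivation of the ML-II Prior for Unimodality Preserving Contaminations

Claude

*Autonomous unpublished manuscript*

## Abstract

For a real parameter, with a base prior $\pi_0$ and a likelihood that are positive and strictly unimodal, Berger and Berliner found the prior of largest marginal likelihood among the $\varepsilon$-contaminations of $\pi_0$ that remain unimodal about the same mode and obey a bound on their height. This prior is constant on one interval and equals $(1-\varepsilon)\pi_0$ elsewhere. The interval is specified in four cases.

A simpler proof is given, in which the marginal likelihood lost by using any other prior in the class is written as a sum of three nonnegative terms. Whenever the equations specifying the interval have a solution, this establishes optimality and uniqueness in all four cases at once, with no smoothness assumption. For continuous functions on the whole line, the intermediate value theorem supplies the solution.

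*AMS subject classifications.* Primary 62F15; Secondary 62F35.

*Key words and phrases.* Robust Bayes, $\varepsilon$-contamination, type II maximum likelihood, unimodality, sign changes.

## Table of Contents

## 1. Introduction

### 1.1 The ML-II Problem

When elicitation yields a class $\Gamma$ of priors rather than a single prior, the data can be used to choose among them. The type II maximum likelihood (ML-II) prior of Good (1965) is the member of $\Gamma$ that maximizes
$$m(x|\pi)=\int f(x|\theta)\,\pi(\theta)\,d\theta .$$
If $\Gamma$ contains every mixture $(1-\varepsilon)\pi_0+\varepsilon q$, the maximizing $q$ is a point mass, which is seldom a plausible prior opinion. Berger and Berliner (1983, 1986) therefore required the mixture to be unimodal and of bounded height. Their main result, Theorem 3.1 of the 1983 report, gives the ML-II prior for this class explicitly. Our purpose is to give a simpler, self-contained proof of that theorem.

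### 1.2 Relationship to Earlier Work

The original proof rests on two lemmas. The first differentiates four implicitly defined functions, to show that the proposed prior exists and is uniquely specified. The second is an integral inequality for monotone functions, obtained through a reduction to differentiable functions, Fubini's theorem and a concavity argument. Optimality is then proved in the first of the four cases, the others being described as similar.

Here the second lemma is replaced by a pointwise comparison of signs, which serves for all four cases. Uniqueness comes from the same comparison, so only an existence argument remains of the first lemma.

The ingredients are classical. Subtracting a constant from the likelihood is the device of Neyman and Pearson (1933), and the constant used below already appears as a comparison level in Berger and Berliner's proof. Comparing a monotone function with its value at a point of sign change is familiar from Apéry's (1953) proof of Steffensen's inequality and from the sign change arguments of Karlin and Novikoff (1963). What is contributed here is their application to this theorem, in the form of identity (2.4).

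Flat pieces also arise in the "ironing" of monotone allocations in economics (cf. Myerson (1981), Toikka (2011) and Augias (2026)). The closest argument in that literature known to me is Lemma 2 of Tokarski (2026), which improves a monotone function by flattening it at a crossing point, in a problem with no mass constraint. No result from this literature is needed below.

The original proof is the only proof of the theorem that I know. The comparison above is with the 1983 report. I have not been able to consult the text of the journal version, or that of Sivaganesan (1989), which studies posterior means under unimodality preserving contaminations.

### 1.3 Assumptions and Notation

Let $\Theta\subseteq\mathbb R$ be an interval, fix $x$, and write $f(\theta)=f(x|\theta)$. Throughout, $f$ and the density $\pi_0$ are positive, finite and *strictly unimodal*: each increases strictly up to its mode and decreases strictly from there on. Their modes are $\hat\theta$ and $\theta_0$, respectively. We take $\hat\theta\ge\theta_0$, the opposite situation following by reflection.

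Fix $0<\varepsilon<1$ and $\varepsilon'\ge-\varepsilon$, and put
$$g=(1-\varepsilon)\pi_0,\qquad M=(1+\varepsilon')\pi_0(\theta_0).$$
The class of priors is
$$\Gamma=\{\text{densities }\pi:\ g\le\pi\le M,\ \pi\text{ nondecreasing for }\theta\le\theta_0\text{ and nonincreasing for }\theta\ge\theta_0\}.\tag{1.1}$$
The bound $\pi\ge g$ says precisely that $\pi$ is an $\varepsilon$-contamination of $\pi_0$. (It is misprinted in the report's definition of $\Gamma$, but is the bound used in the proof there.)

## 2. Unimodality Preserving Contaminations

### 2.1 Preliminaries

Strict unimodality implies that
$$f(\theta)>\min\{f(a),f(b)\}\qquad\text{for }a<\theta<b.\tag{2.1}$$
For $a\le b$ in $\Theta$, define
$$A(a,b,K)=\int_a^b[K-g(\theta)]\,d\theta,\qquad H(a,b)=\int_a^b[f(\theta)-f(b)]\,d\theta.$$
Thus $A$ is the mass added by raising $g$ to height $K$ on $[a,b]$. If $K\ge g$ on $\Theta\cap[a,\infty)$, then $A$ is strictly increasing in $b$, so that $A(a,b,K)=\varepsilon$ has at most one root $b>a$. Denote this root by $B(a,K)$.

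For $-\varepsilon'\le\rho\le\varepsilon$, let $K_\rho=(1-\rho)\pi_0(\theta_0)$, so that $K_{-\varepsilon'}=M$ and $K_\varepsilon=g(\theta_0)$. The functions used by Berger and Berliner are, for these $\rho$ and for $\theta\ge\theta_0$,
$$
\begin{aligned}
v(\rho)&=B(\theta_0,K_\rho), & V(\rho)&=-H(\theta_0,v(\rho)),\\
w(\theta)&=B(\theta,g(\theta)), & W(\theta)&=-H(\theta,w(\theta)).
\end{aligned}\tag{2.2}
$$

**Lemma 2.1.** *Suppose that $a<b$, $f(a)\le f(b)$ and $H(a,b)\ge0$, and let $h=f-f(b)$. Then $a<\hat\theta<b$, and $h<0$ outside $[a,b]$. Furthermore, there is an $s\in[a,b)$ such that $h<0$ on $(a,s)$ and $h>0$ on $(s,b)$.*

**Proof.** If $b\le\hat\theta$, then $h<0$ on $[a,b)$, contradicting $H(a,b)\ge0$. Hence $b>\hat\theta$, and $h$ is positive on $[\hat\theta,b)$ and negative beyond $b$. Since $h(a)\le0$, we have $a<\hat\theta$. Finally, $h$ increases strictly up to $\hat\theta$, so it is negative to the left of $a$, and we can take $s=\inf\{\theta:h(\theta)>0\}$. ∎

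### 2.2 The ML-II Prior

Define
$$\hat\pi(\theta)=\begin{cases}K&\text{for }a\le\theta\le b,\\ g(\theta)&\text{otherwise,}\end{cases}\tag{2.3}$$
where $a$, $b$ and $K$ are chosen as in (3.10) through (3.13) of the report.

**Case 1:** $V(\varepsilon)\ge0$. Take $(a,b,K)=(\theta^*,w(\theta^*),g(\theta^*))$, where $\theta^*\in[\theta_0,\hat\theta]$ solves $W(\theta^*)=0$.

**Case 2:** $V(\varepsilon)<0\le V(-\varepsilon')$. Take $(a,b,K)=(\theta_0,v(\rho^*),K_{\rho^*})$, where $\rho^*\in[-\varepsilon',\varepsilon]$ solves $V(\rho^*)=0$.

**Case 3:** $V(-\varepsilon')<0$ and $f(\theta_0)\le f(v(-\varepsilon'))$. Take $(a,b,K)=(\theta_0,v(-\varepsilon'),M)$.

**Case 4:** $V(-\varepsilon')<0$ and $f(\theta_0)>f(v(-\varepsilon'))$. Take $(a,b,K)=(\theta',\theta'',M)$, where $\theta'<\theta''$ solve $f(\theta')=f(\theta'')$ and $A(\theta',\theta'',M)=\varepsilon$.

In every case $a<b$ and $A(a,b,K)=\varepsilon$, so $\hat\pi$ has mass one. The existence of the quantities involved is treated in Section 2.3.

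**Theorem 2.1.** *Under the assumptions of Section 1.3, suppose that one of Cases 1 through 4 occurs and that the quantities named in it exist. Then $\hat\pi\in\Gamma$, and*
$$m(x|\pi)\le m(x|\hat\pi)\qquad\text{for all }\pi\in\Gamma,$$
*with equality only if $\pi=\hat\pi$ almost everywhere. In particular, $a$, $b$ and $K$ are unique.*

**Proof.** Write $h=f-f(b)$ and $H=H(a,b)$. In Cases 1 and 2 we have $H=0$, which by (2.1) forces $f(a)<f(b)$. In Case 3, $H>0$ and $f(a)\le f(b)$ by hypothesis. In Case 4, $f(a)=f(b)$, so (2.1) gives $h>0$ on $(a,b)$ and $H>0$. Lemma 2.1 therefore applies in every case.

*Optimality.* Fix $\pi\in\Gamma$. Let $t=\pi(s)$ in Cases 1 through 3, and $t=M$ in Case 4. Since $\pi$ and $\hat\pi$ have the same mass, $f$ may be replaced by $h$ in the difference of their marginal likelihoods. Hence
$$m(x|\hat\pi)-m(x|\pi)=\int_{\Theta\setminus[a,b]}h\,(g-\pi)\,d\theta+\int_a^b h\,(t-\pi)\,d\theta+(K-t)H.\tag{2.4}$$
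Each term is nonnegative:

(i) Outside $[a,b]$, we have $h<0$ and $g\le\pi$.

(ii) In Cases 1 through 3, $a\ge\theta_0$, so $\pi$ is nonincreasing on $[a,b]$. Thus $t-\pi\le0$ on $(a,s)$, where $h<0$, and $t-\pi\ge0$ on $(s,b)$, where $h>0$. In Case 4, both factors are nonnegative on $(a,b)$.

(iii) In Cases 1 and 2, $H=0$. In Cases 3 and 4, $H>0$ and $K=M\ge t$.

*Uniqueness.* The function $h$ has at most two zeros. If (2.4) vanishes, it follows that $\pi=g$ almost everywhere outside $[a,b]$ and $\pi=t$ almost everywhere inside. Equality of masses then gives $t=K$. Also, $[a,b]$ agrees with $\{\hat\pi>g\}$ up to a null set, so the maximizer determines $a$, $b$ and $K$.

*Membership in $\Gamma$.* This is clear in Case 1, where $a\ge\theta_0$ and $K=g(a)$. In the other cases $g(\theta_0)\le K\le M$ and $b>\hat\theta\ge\theta_0$, so it suffices that $a\le\theta_0$. Only Case 4 needs an argument. If $\theta_0<a$ there, then $A(\theta_0,b,M)>\varepsilon$, so that $\theta_0<v(-\varepsilon')<b$. Moreover $f(\theta_0)<f(a)=f(b)$, because $a<\hat\theta$. Now (2.1) gives $f(v(-\varepsilon'))>f(\theta_0)$, contrary to the hypothesis of Case 4. ∎

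**Comment.** The saving comes from the choice of $t$. Berger and Berliner center $\pi-\hat\pi$ at its average over $[a,b]$, and then need their second lemma to find the sign of an integral. Centering at the point where $h$ changes sign makes the integrand itself nonnegative.

### 2.3 Solvability of the Defining Equations

The report's existence argument differentiates $f$ and lets the right endpoint of the interval tend to infinity. Continuity can take the place of differentiability.

**Theorem 2.2.** *Under the assumptions of Section 1.3, suppose that $f$ and $\pi_0$ are continuous and that $\Theta$ is unbounded above. Then $v$ and $w$ are well defined, and the quantities named in Cases 1, 2 and 3 exist whenever these cases occur. If $\Theta=\mathbb R$, the same holds for Case 4, and exactly one of the four cases occurs.*

**Proof.** Let $K\ge g$ on $[a,\infty)$. Since $A(a,a,K)=0$ and $A(a,b,K)\ge K(b-a)-1$, the root $B(a,K)$ exists. It is continuous in $(a,K)$, because inequalities $A(a,b_1,K)<\varepsilon<A(a,b_2,K)$ persist under small changes of $a$ and $K$. The functions in (2.2) are therefore continuous, and the intermediate value theorem can be applied.

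In Case 1, $W(\theta_0)=V(\varepsilon)\ge0$, while $W(\hat\theta)<0$ because $f$ decreases strictly beyond $\hat\theta$. This gives $\theta^*$. In Case 2, the hypothesis on the signs of $V$ gives $\rho^*$. Case 3 has no further equation.

In Case 4, the continuous function
$$D(\theta)=f(\theta)-f(B(\theta,M))$$
is positive at $\theta_0$. If $\Theta=\mathbb R$, take $\theta<\theta_0$ so far to the left that $A(\theta,\theta_0,M)\ge\varepsilon$. Then $\theta<B(\theta,M)\le\theta_0\le\hat\theta$, so $D(\theta)<0$. A zero $\theta'$ of $D$, together with $\theta''=B(\theta',M)$, solves the equations.

Finally, the four cases are exhaustive, and their hypotheses permit an overlap only between Case 1 and Case 3 or 4. By Theorem 2.1, overlapping cases would give the same interval $[a,b]$. This is impossible, since $H(a,b)$ is zero in Case 1 and positive in Cases 3 and 4. ∎

**Comments.**

1. On a half-line unbounded above, the same argument shows that the equations of Case 4 are solvable if $D(\theta)\le0$ for some $\theta\in\Theta$. Taking $\theta=\theta'$ shows that this condition is also necessary.

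2. The condition can fail, so the restriction on $\Theta$ in Case 4 is inherent in the original formula. Let $\Theta=[0,\infty)$, $f(\theta)=e^{-|\theta-\delta|}$ with $\delta>0$, and $\pi_0\propto f$. Case 4 occurs because $\hat\theta=\theta_0$. But $f(\theta')=f(\theta'')$ forces $\theta''-\theta'\le2\delta$, whence $A(\theta',\theta'',M)\le2\delta(1+\varepsilon')<\varepsilon$ for small $\delta$.

## 3. Conclusions

For a strictly unimodal likelihood and base prior, the optimality of Berger and Berliner's prior follows from the single identity (2.4). Its three terms measure the three ways in which a competing prior can lose marginal likelihood: by placing contamination outside $[a,b]$, by failing to be flat on $[a,b]$, and by staying below the height bound when $H>0$. The four cases enter the inequality only through the choice of $t$ and the fact that either $H=0$ or $K=M$.
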